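# The Stochastic Core of Constrained Data-Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a model of observable and latent variables, each with finitely many values. She may choose any prior over the latent variables, but her updating must respect a directed acyclic graph (DAG). Samuelson and Steiner (2024) show, for an enlarged version of this constraint, that some optimal model makes every latent variable a function of the Markov boundary of the observable. We find the exact extent of such collapse under the DAG constraint itself. Call a latent variable a *core* variable if it is an ancestor or a child of an observable in every Markov equivalent DAG. Some optimal model always makes all latent variables functions of the core. Conversely, if every variable has at least six values, each core variable remains random given all other variables in every solution of some problem. We also strengthen the earlier result under its own hypotheses. Finally, among differentiable, strictly convex $f$-divergences, exactly the power divergences guarantee collapse onto the core.

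## 1 Introduction

We consider an agent who explains her data with latent variables, and whose reasoning about those variables must follow a causal graph. She chooses her model to fit the data as well as such reasoning allows. Which of the latent variables does she need to treat as random?

For example, a physician sees test results $x$ and entertains a diagnosis $z_1$ along with background factors $z_2,\dots,z_K$. She has views about the results each type of patient would produce, but none about how common the types are. When she reads her files, she imposes a causal structure on these variables. If she can tie some factors deterministically to others at no cost in fit, her model has fewer moving parts than her vocabulary suggests.

Samuelson and Steiner (2024, Proposition 4), henceforth SS, show that such a *deterministic collapse* occurs. In some solution of their model-fitting problem, the latent variables outside the Markov boundary of $x$ are functions of those inside it. Their result is silent about variables inside the boundary. It also relies on adding the collapsed models to the agent's feasible set, although they may violate her graph.

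We show that collapse is governed by a different set, the *core*. It consists of the latent variables that are ancestors or children of an observable in every DAG Markov equivalent to the agent's. The core can omit all but one variable of a large Markov boundary, and it can contain variables outside the boundary.

Section 2 describes the problem. It allows several observable nodes, where the result of SS has one.

Section 3 contains the main result. Under the DAG constraint, some solution always makes all latent variables functions of the core. If every variable has at least six values, a set of latent variables has this property *if and only if* it contains the core. Sufficiency follows from a short perturbation argument. Necessity is the main work, since it requires a problem that forces randomness at any given core node of any DAG. Under the enlarged constraint of SS, we replace the Markov boundary by a subset of it. With six or more values per variable, this subset is the smallest possible whenever the core lies inside the boundary, as it does when $x$ has no parents.

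Section 4 takes up a question from the conclusion of SS about other measures of fit. Within differentiable, strictly convex $f$-divergences, guaranteed collapse characterizes the power family. Section 5 discusses earlier work.

## 2 The Model-Fitting Problem

### 2.1 Models and Fit

A finite set of nodes is divided into a nonempty set $O$ of *observables* and a set $L$ of *latent* nodes. Node $i$ carries a variable $y_i$ with finitely many values. We write $x=y_O\in X$ and $z=y_L\in Z$.

An *environment* consists of a true process $q_0\in\Delta(X)$ and a nonempty compact set $\mathcal K\subseteq\Delta(X)^Z$ of kernels $k(x\mid z)$. Given a compact set $\mathcal Q\subseteq\Delta(X\times Z)$, the agent chooses a generative model $p$ and a recognition model $q$ to solve

$$
\begin{aligned}
\min_{p,q}\quad&\mathrm{KL}(q\,\|\,p)\\
\text{s.t.}\quad&p(x,z)=p(z)k(x\mid z),\quad p(z)\in\Delta(Z),\quad k\in\mathcal K,\\
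&q\in\mathcal Q,\quad q(x)=q_0(x).
\end{aligned}\tag{1}
$$

The free choice of $p(z)$ is what SS call an unconstrained margin. Like them, we consider only environments in which (1) has finite value. Solutions then exist by compactness and lower semicontinuity.

The chain rule gives $\mathrm{KL}(q\|p)=\mathrm{KL}(q(z)\|p(z))+\Lambda(q,k)$, where the *loss* is

$$
\Lambda(q,k)=\sum_z q(z)\,\mathrm{KL}\big(q(\cdot\mid z)\,\|\,k(\cdot\mid z)\big)
=-\mathrm E_q\ln k(x\mid z)-\mathrm H_q(x\mid z).\tag{2}
$$

Thus, as SS observe, solutions have $p(z)=q(z)$ and correspond to the feasible pairs $(q,k)$ of least loss. The loss is lower semicontinuous in $(q,k)$, and continuous where $k$ is strictly positive.

### 2.2 Causal Constraints

Let $G$ be a DAG on $O\cup L$, and let $R(i)$ be the set of parents of $i$. The set $\mathcal Q_G$ consists of the distributions that factorize as $q(y)=\prod_i q(y_i\mid y_{R(i)})$. It is compact.

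A *v-structure* is a triple $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent. We call $a$ and $b$ its *tails*, and call a node a tail if it is a tail of some v-structure. Two DAGs are *equivalent* if they have the same adjacencies and v-structures. A node is not its own ancestor, and a directed path may consist of a single node. We use two standard facts.

- **(F1)** Under any $q\in\mathcal Q_G$, each variable is independent of its nondescendants given its parents (Lauritzen, 1996, Theorem 3.27).
- **(F2)** Equivalent DAGs define the same set $\mathcal Q_G$ (Verma and Pearl, 1990).

The *Markov boundary* $B$ consists of the latent nodes that are adjacent to an observable or share a child with one. Every factor involving an observable involves only nodes of $O\cup B$. Hence $x$ is independent of $z_{L\setminus B}$ given $z_B$.

For $q\in\mathcal Q_G$ and a function $d$, let $q^d$ have the same $(x,z_B)$-marginal as $q$, with $z_{L\setminus B}=d(z_B)$. The constraint used by SS is the compact set $\mathcal Q_G^+$ consisting of $\mathcal Q_G$ and all the distributions $q^d$.

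## 3 Exact Simplicity

Two examples show how collapse departs from the Markov boundary.

**Example 1** (background factors). The physician forms her diagnosis from the test and the background factors, which she considers unrelated to the test. Her DAG has edges $x\to z_1$ and $z_j\to z_1$ for $j=2,\dots,K$. Every latent variable is in the Markov boundary, so the result of SS imposes no restriction. Yet the propositions below give, under either constraint, a solution in which $z_1$ determines all the others. ▲

**Example 2** (common cause). The physician attributes the test result to two conditions with a common cause:
$$z_1\leftarrow z_3\to z_2,\qquad z_1\to x\leftarrow z_2.$$
The latent variables are bits, $X=\{0,1\}^2\cup\{\dagger\}$, and $\mathcal Q=\mathcal Q_G$. The true process gives probability $5/8$ to $00$ and $1/8$ to each of $01$, $10$ and $11$. The only kernel sends $z$ to $(z_1,z_2)$ if $z_3\ge\max\{z_1,z_2\}$, and to $\dagger$ otherwise.

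Finite loss requires $x=(z_1,z_2)$ and $z_3\ge\max\{z_1,z_2\}$. Independence of $z_1$ and $z_2$ given $z_3=1$ then forces
$$q(z=001)=\frac{q(z=101)\,q(z=011)}{q(z=111)}=\frac18,\qquad q(z=000)=\frac12.$$
This distribution is the unique solution. Although $z_3$ is outside the Markov boundary, it is not a function of the other variables. ▲

**Definition 1.** *The* core *$C$ of $G$ is the set of latent nodes that, in every DAG equivalent to $G$, are an ancestor or a child of some observable.*

Every latent neighbor of an observable is in the core. If no observable has a latent parent, the core consists of just these neighbors. In Example 1 it is $\{z_1\}$, and in Example 2 it is $\{z_1,z_2,z_3\}$.

Say that $v$ is *irreducibly random* under $q$ if the support of $q$ contains two points that differ only in coordinate $v$. Then $y_v$ is not a function of all the other variables, even with the observables included.

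**Proposition 1** (exact collapse). *Let $G$ be any DAG and let $\mathcal Q=\mathcal Q_G$.*

*(i) Every environment has a solution in which $z=d(z_C)$ almost surely under both models, for some function $d$. In this solution, at most $m^{|C|}$ values of $z$ have positive probability, where $m=|\operatorname{supp}q_0|$.*

*(ii) Suppose every variable has at least six values, and let $v\in C$. There are a full-support $q_0$ and a nonempty open set of strictly positive kernels $k$ such that $v$ is irreducibly random in every solution for each environment $(q_0,\{k\})$.*

*Hence, if every variable has at least six values, a set $S\subseteq L$ determines $z$ in some solution of every environment if and only if $S\supseteq C$.*

In particular, for such variables, the conclusion of SS survives without their enlargement of $\mathcal Q_G$ exactly when $C\subseteq B$.

We next keep the enlargement. Section 3.2 constructs an equivalent DAG $G^*$ in which the latent ancestors and children of the observables are precisely the core. Let $B^*\subseteq B$ consist of $B\cap C$ and those nodes that are the first node of $B$ on some directed path of $G^*$ starting in $C\setminus B$.

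**Proposition 2** (collapse inside the boundary). *Let $\mathcal Q=\mathcal Q_G^+$. Every environment has a solution in which $z$ is a function of $z_{B^*}$ almost surely under both models. If $C\subseteq B$, then $B^*=C$, and Proposition 1(ii), with its six-value assumption, also holds for $\mathcal Q_G^+$.*

This implies Proposition 4 of SS. In Example 1, it reduces the determining set from $K$ variables to one.

**Remark 1.** The bound $m^{|C|}$ is attained. Let $z_1,\dots,z_K\in\{0,\dots,m-1\}$ be mutually nonadjacent parents of $x\in\{0,\dots,m-1,\dagger\}$. Put $\phi(z)=j$ if all $z_i$ equal $j$, and $\phi(z)=0$ otherwise. The only kernel gives probability $\exp(-\#\{i:z_i\ne0\})$ to $\phi(z)$ and the rest to $\dagger$. Let $q_0(j)=m^{-K}$ for $1\le j<m$, with the rest on $0$. The agent minimizes $\sum_{j\ge1}\sum_iq(z_i=j)$ subject to $\prod_iq(z_i=j)=m^{-K}$ for $j\geq1$. By the inequality of arithmetic and geometric means, $z$ must be uniform on its $m^K$ values. ■

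The next three subsections prepare the proofs.

### 3.1 Independent Posteriors

Fix $q_0$ and $k$, and suppose the least loss over $\{q\in\mathcal Q_G:q(x)=q_0(x)\}$ is finite. Call a minimizer *sparse* if it has the fewest support points among minimizers.

**Lemma 1** (independent posteriors). *Let $q$ be a sparse minimizer. In any DAG equivalent to $G$, let $i$ be a latent node, $J$ its set of latent parents, and $\zeta$ a value of $z_J$ with positive probability. The distributions $q(x\mid z_i=a,z_J=\zeta)$, over all $a$ with $q(z_i=a,z_J=\zeta)>0$, are linearly independent.*

*In particular, there are at most $m$ such values $a$. If $i$ is neither an ancestor nor a child of an observable, there is exactly one.*

*Proof.* Suppose there is a nonzero vector $\beta$, indexed by these values, with
$$\sum_a\beta_a\,q(x,z_i=a,z_J=\zeta)=0\quad\text{for all }x.\tag{3}$$
Summing over $x$ shows that $\beta$ has entries of both signs. Define $q_t$ by multiplying $q$ by $1+t\beta_a$ on each event $\{z_i=a,z_J=\zeta\}$. The values of $t$ for which $q_t\ge0$ form a compact interval with $0$ in its interior. By (3), $q_t(x)=q_0(x)$.

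To see that $q_t\in\mathcal Q_G$, let $\xi$ be a value of the observable parents of $i$ with $q(\xi,\zeta)>0$. Summing (3) over the $x$ that agree with $\xi$ gives $\sum_a\beta_aq(a\mid\xi,\zeta)=0$. Hence $(1+t\beta_a)q(a\mid\xi,\zeta)$ is a probability distribution over $a$. Substituting these distributions into the factor of node $i$ gives a factorization of $q_t$.

The multiplier depends only on $z$, so $q_t(\cdot\mid z)=q(\cdot\mid z)$ whenever $q_t(z)>0$. By (2), the loss is affine in $t$. It has an interior minimum, so it is constant. An endpoint of the interval gives a minimizer with smaller support, a contradiction.

The posteriors lie in a space of dimension $m$, which bounds their number. If $i$ is neither an ancestor nor a child of an observable, then $J=R(i)$, and (F1) makes $z_i$ independent of $x$ given $z_J$. The posteriors then coincide, so there is only one. □

### 3.2 Finding the Core

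Call a node *removable* if it is not a tail and any two nonadjacent neighbors of it are both its parents. This property depends only on adjacencies and v-structures, so it is shared by equivalent DAGs. Every sink is removable.

Conversely, reversing all edges out of a removable node gives an equivalent DAG in which it is a sink. No cycle can pass through a sink. A destroyed v-structure would have the node as a tail. A new one would require a former child of the node to be nonadjacent to another of its neighbors.

Starting from $G$, repeatedly delete a latent node that is removable in the remaining graph. Let $A\supseteq O$ be the set left when no deletion is possible. Form $G^*$ by keeping the orientations within $A$ and directing every other edge toward the endpoint deleted first.

If no edge enters a set of nodes from outside, then replacing the DAG on that set by an equivalent one preserves equivalence of the whole graph. Applying this at each deletion shows that $G^*$ is equivalent to $G$. No edge of $G^*$ enters $A$, so we remain free to replace the DAG on $A$ by an equivalent one.

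Define
$$C^*=(A\cap L)\cup\{i\in L:i\text{ is adjacent to an observable}\}.$$
Every sink of the DAG on $A$ is observable, so every node of $A\cap L$ is an ancestor of an observable. Thus $C^*$ is the set of latent ancestors and children of observables in $G^*$, and $C\subseteq C^*$. The proof of Proposition 1 shows that $C=C^*$. The deletions therefore compute the core in polynomial time, in whatever order they are made.

### 3.3 Forcing Randomness

**Lemma 2** (witness). *Let $v\in A\cap L$, and suppose every variable has at least five values. There are $q^*\in\mathcal Q_G$ and a cost $\gamma:X\times Z\to[0,\infty)$ such that:*

1. *under $q^*$, each variable takes at most five values, and those outside $A$ are constant;*
2. *$v$ is irreducibly random under $q^*$;*
3. *$q^*$ is the only $q\in\mathcal Q_G$ with $q(x)=q^*(x)$, $\operatorname{supp}q\subseteq\operatorname{supp}q^*$, and $\mathrm E_q\gamma\le\mathrm E_{q^*}\gamma$.*

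The proof is in the Appendix. For the idea, take a path $u\to v\to w$ whose nodes hold bits $h$, $\ell$ and $g$. Suppose $h$ and $g$ are independent given $\ell$, each equals one with probability $1/4$, and each can equal one only when $\ell=1$. Writing $\lambda=\Pr(\ell=1)$, we get $\Pr(h=g=1)=1/(16\lambda)$, and so
$$\mathrm E[\ell+4hg]=\lambda+\frac1{4\lambda}.\tag{4}$$
The unique minimizer is $\lambda=1/2$. At this value, $\ell$ remains random on the event $h=g=0$.

The difficulty is that the data must fix the distribution of $h$, while no parent of $w$ may simply carry $h$. Every route from $u$ to the observables may pass through such a parent. We show that a v-structure is then available upstream. It lets us disclose $h$ only some of the time, in a way that fixes its distribution on the remaining occasions.

### 3.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We prove both parts with $C^*$ in place of $C$, and then show that the sets agree.

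For (i), take the kernel of any solution and a sparse minimizer for it. Apply Lemma 1 in $G^*$, listing the latent nodes in topological order. Given the earlier latent variables, a variable in $C^*$ has at most $m$ possible values, and any other has one. Both claims follow, and they hold under $p$ because $p(z)=q(z)$.

For (ii), fix $v\in C^*$. Let $\mathcal N$ be the open set of distributions under which $v$ is irreducibly random. We first construct $q^*\in\mathcal N\cap\mathcal Q_G$ and strictly positive kernels $k_n$ such that any minimizers $q_n$ of $\Lambda(\cdot,k_n)$ over the compact set
$$F=\{q\in\mathcal Q:q(x)=q^*(x)\}$$
converge to $q^*$.

Suppose $v\in A$. Take $q^*$ and $\gamma$ from Lemma 2, and let $\Omega=\operatorname{supp}q^*$. Since observables have at least six values, some $x^\dagger$ has $q^*(x^\dagger)=0$. For $x\ne x^\dagger$, put
$$k_n(x\mid z)=|X|^{-1}\exp\big(-n\gamma(x,z)-n^2\mathbb 1_{(x,z)\notin\Omega}\big),$$
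and give the remaining probability to $x^\dagger$. For $q\in F$,
$$\Lambda(q,k_n)=\ln|X|+n\,\mathrm E_q\gamma+n^2q(\Omega^c)-\mathrm H_q(x\mid z).$$
The entropy lies in $[0,\ln|X|]$, so comparison with $q^*$ gives
$$n\,\mathrm E_{q_n}\gamma+n^2q_n(\Omega^c)\le n\,\mathrm E_{q^*}\gamma+\ln|X|.$$
Every limit point of $(q_n)$ is therefore supported in $\Omega$ and has expected cost at most $\mathrm E_{q^*}\gamma$. By Lemma 2, it equals $q^*$.

Suppose instead that $v\notin A$, so that $v$ is adjacent to an observable $o$. Under $q^*$, let $y_o$ and $y_v$ be fair bits that agree with probability $2/3$, and let all other variables be constant. Put $k(\cdot\mid z)=q^*(\cdot\mid z)$ at the two values of $z$ that occur. At all other values, let $k$ concentrate on some $x^\dagger$ with $q^*(x^\dagger)=0$.

A member of $F$ with zero loss under $k$ uses only those two values of $z$, with the prescribed posteriors. Its $x$-marginal fixes their weights, so it equals $q^*$. Take strictly positive $k_n\to k$. Then $\Lambda(q_n,k_n)\le\Lambda(q^*,k_n)\to0$, and lower semicontinuity gives $q_n\to q^*$.

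In either case, fix $\bar k=k_n$ with $n$ so large that all its minimizers over $F$ lie in $\mathcal N$. Let $\bar q$ be one of them. Perturbing factors to be strictly positive gives $\bar q_j\in\mathcal Q$ with $\bar q_j\to\bar q$ and with full-support $x$-marginals.

We claim that for some $j$, the true process $\bar q_j(x)$ and the positive kernels at distance less than $1/j$ from $\bar k$ satisfy (ii). Otherwise, there are $k_j'\to\bar k$ and $q_j'\in\mathcal Q\setminus\mathcal N$ with
$$q'_j(x)=\bar q_j(x),\qquad\Lambda(q_j',k_j')\le\Lambda(\bar q_j,k_j').$$
By continuity, a limit point of $(q'_j)$ minimizes $\Lambda(\cdot,\bar k)$ over $F$ and lies outside $\mathcal N$. This contradicts the choice of $\bar k$.

Finally, suppose $v\in C^*\setminus C$. In some equivalent DAG, $v$ is neither an ancestor nor a child of an observable. By Lemma 1, every environment then has a solution in which $z_v$ is a function of other variables. With six values per variable, this contradicts what we just proved. Both sets depend only on the graph, so $C=C^*$. □

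*Proof of Proposition 2.* We begin with the argument of SS. Take a solution $(q,k)$. If $q\in\mathcal Q_G$, then $q(\cdot\mid z)=q(\cdot\mid z_B)$. Choosing $d(z_B)$ to minimize $\mathrm{KL}(q(\cdot\mid z_B)\|k(\cdot\mid z_B,d(z_B)))$ gives $\Lambda(q^d,k)\le\Lambda(q,k)$. So in all cases some solution has the form $(\bar q^d,k)$ with $\bar q\in\mathcal Q_G$.

Put $k^d(x\mid z)=k(x\mid z_B,d(z_B))$. For every $q'\in\mathcal Q_G$, the same conditional independence gives
$$\Lambda\big((q')^d,k\big)=\Lambda(q',k^d).$$
Let $q'$ be a sparse minimizer for $k^d$. Then $((q')^d,k)$ is a solution.

By Lemma 1, under $q'$ each latent variable outside $C$ is a function of its parents in $G^*$, all of which are latent. Starting from $i\in B\setminus B^*$, substitute these functions backward, stopping at nodes of $B$. The definition of $B^*$ ensures that no node of $C\setminus B$ is met. Thus $z_i$ is a function of earlier variables in $B$. By induction, $z_B$ is a function of $z_{B^*}$, and under $(q')^d$ so is $z$.

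If $C\subseteq B$, then $B^*=C$ and $A\subseteq O\cup B$. Any $q\in\mathcal Q_G^+$ then shares its marginal on $A$ with a member of $\mathcal Q_G$. This marginal factorizes over the DAG on $A$, since no edge of $G^*$ enters $A$. If the other variables are constant, it follows that $q\in\mathcal Q_G$. Hence Lemma 2(3) holds with $\mathcal Q_G^+$ in place of $\mathcal Q_G$. The proof of Proposition 1(ii) now applies, with a distribution $q^d$ perturbed through the factors of $q$. □

## 4 Beyond Kullback–Leibler

Let $f:(0,\infty)\to\mathbb R$ be differentiable and strictly convex, with $f(1)=0$. Define
$$D_f(q\|p)=\sum_y p(y)f\big(q(y)/p(y)\big),$$
with each term extended to zero probabilities by lower semicontinuity. The *power divergences* are the positive multiples of
$$D_\alpha(q\|p)=\frac{\sum_yq(y)^\alpha p(y)^{1-\alpha}-1}{\alpha(\alpha-1)},\qquad\alpha\in\mathbb R,$$
where $D_1(q\|p)=\mathrm{KL}(q\|p)$ and $D_0(q\|p)=\mathrm{KL}(p\|q)$. They correspond to $f''(t)\propto t^{\alpha-2}$, and include the squared Hellinger distance and the $\chi^2$-divergence.

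**Proposition 3** (collapse and the measure of fit). *Let $G$ have a latent node outside its core, let $\mathcal Q=\mathcal Q_G$, and replace the objective in (1) by $D_f(q\|p)$. The following are equivalent:*

1. *For all finite value sets, singletons included, every environment has a solution and a function $d$ with $z=d(z_C)$ almost surely under both models.*
2. *$D_f$ is a power divergence.*

*Proof.* Consider $D_\alpha$ with $\alpha\ne1$. For $q(z)>0$, define
$$
\psi_z=\begin{cases}
\big(\sum_xq(x\mid z)^\alpha k(x\mid z)^{1-\alpha}\big)^{1/\alpha},&\alpha\ne0,\\
\exp\big(-\mathrm{KL}(k(\cdot\mid z)\|q(\cdot\mid z))\big),&\alpha=0.
\end{cases}
$$
These numbers are finite whenever some prior gives $(q,k)$ a finite objective. Put $\Psi=\sum_zq(z)\psi_z$. If $\Psi>0$, let $\hat p(z)=q(z)\psi_z/\Psi$, with $\hat p(z)=0$ where $q(z)=0$. Substitution gives the identity of Sibson (1969),
$$D_\alpha(q\|p)=\frac{\Psi^\alpha-1}{\alpha(\alpha-1)}+\Psi^\alpha D_\alpha\big(\hat p(z)\,\|\,p(z)\big),$$
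where the first term is $-\ln\Psi$ for $\alpha=0$. So $\hat p$ is the optimal prior. If $\Psi=0$, the objective is the same for every prior, and we take $p(z)=q(z)$.

Thus the optimized objective is strictly monotone in $\Psi$, and an optimal prior vanishes wherever $q(z)$ does. Along the perturbation in Lemma 1, the numbers $\psi_z$ are unchanged and $\Psi$ is affine. The lemma therefore holds for this objective, and so does Proposition 1(i).

For the converse, put $f^\circ(t)=tf(1/t)$, so that $D_f(q\|p)=\sum_yq(y)f^\circ(p(y)/q(y))$. Suppose $t(f^\circ)'(t)$ is not a linear combination of $1$, $t$ and $f^\circ(t)$. Then some finitely supported signed measure on $(0,\infty)$ annihilates these three functions but not $t(f^\circ)'(t)$. Its positive and negative parts have equal mass and equal first moment. Add to both the same atom, at $1/2$ or $2$, to make their means one, and normalize. We obtain distributions $\mu_0,\mu_1$ of mean one with
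$$\int f^\circ d\mu_0=\int f^\circ d\mu_1,\qquad\int t(f^\circ)'d\mu_0\ne\int t(f^\circ)'d\mu_1.\tag{5}$$

Take $v\in L\setminus C$ and let $z_v$ be a bit. Let one observable take values $x=(x_0,x_1)\in\operatorname{supp}\mu_0\times\operatorname{supp}\mu_1$, and give every other variable a single value. Put $q_0=\mu_0\otimes\mu_1$, and let the only kernel be $k(x\mid z_v=j)=x_jq_0(x)$.

Collapse now requires $z_v$ to be constant, which yields the common value of the first two integrals in (5). Instead, let $z_v$ be a fair bit independent of $x$ under $q$, and let $p(z_v=0)=(1+\varepsilon)/2$. The objective is
$$\tfrac12\int f^\circ\big((1+\varepsilon)t\big)d\mu_0+\tfrac12\int f^\circ\big((1-\varepsilon)t\big)d\mu_1.$$
At $\varepsilon=0$ it equals the collapsed value, and by (5) its derivative is nonzero. So no solution collapses.

Statement 1 therefore implies $t(f^\circ)'=\theta f^\circ+\theta_1t+\theta_0$ for some constants. This equation makes $f^\circ$ smooth. Differentiating twice gives $t(f^\circ)'''=(\theta-2)(f^\circ)''$, so $(f^\circ)''(t)=\kappa t^{\theta-2}$, with $\kappa>0$ by strict convexity. Hence $f''(t)=t^{-3}(f^\circ)''(1/t)=\kappa t^{\alpha-2}$ with $\alpha=1-\theta$. □

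## 5 Literature

The closest work is SS. The model-fitting problem in this form, the equality $p(z)=q(z)$, the posterior representation (2), and the idea of deterministic collapse are taken from their paper.

Reducing a support by reweighting fixed posteriors is familiar from rational inattention (Caplin and Dean, 2013). Multiplicative perturbations are used for cardinality bounds in information theory by Gohari and Anantharam (2012). Lemma 1 applies these ideas to one factor of a DAG at a time.

Deterministic policies are optimal in influence diagrams (Lauritzen and Nilsson, 2001). There, the objective is linear in each policy and no marginal is prescribed. Here, the entropy term and the prescribed marginal can each force randomness. Everitt et al. (2021) and van Merwijk et al. (2022) prove completeness of graphical criteria for the value of information by building examples along paths of a graph. Our converse follows that general strategy for a different question.

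The graphical ingredients of the core have antecedents. Fang et al. (2022) characterize when one node is an ancestor of another in every equivalent DAG. Our removable nodes are essentially the c-removable nodes used to study when estimation commutes with marginalization (Xie and Geng, 2009). See Deng et al. (2026) for recent work on that problem. What we add is the connection between these notions and unavoidable randomness at an optimum. One of the devices in our proof is the classical capture–recapture identity (see Seber, 1982).

Webb et al. (2018) and van Oostrum et al. (2022) ask which recognition graphs can represent the posteriors of a generative graph. We take the recognition graph as given and study the models it induces. Cruz et al. (2026) characterize the $f$-divergences that tensorize. Their class includes the sum of the forward and reverse Kullback–Leibler divergences, for which Proposition 3 shows that collapse can fail.

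## 6 Discussion

The core reflects two reasons for treating a latent variable as random. Randomness in a child of an observable can change the posteriors by which fit is assessed. Randomness in an ancestor can be needed to match the data. If some equivalent graph removes both reasons, the variable can be made deterministic. Otherwise, given six values per variable, some environment requires it to be random.

The results have three limits. Collapse is established for some solution, not for all solutions. The environment in Proposition 1(ii) depends on the chosen core variable, and we do not claim that six is the least sufficient number of values. Under the enlarged constraint $\mathcal Q_G^+$, we do not identify the smallest determining set when the core extends beyond the Markov boundary.

## A Proofs

We first locate the structure needed for Lemma 2. A set $T$ of nodes is *rooted* at $r\in T$ if each of its nodes can be reached from $r$ by a directed path within $T$. A path with no collider, meaning no interior node at which both of its edges point inward, is rooted.

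**Lemma 3** (three configurations). *Let $\Gamma$ be a DAG with no removable latent node, and let $v$ be a latent node that is not a tail. In some DAG equivalent to $\Gamma$, there are edges $u\to v\to w$ and a set $T$, rooted at some $r$, such that $u\in T$, $T\cap R(w)=\emptyset$, and one of the following holds.*

*(a) $T$ contains an observable.*

*(b) There is a v-structure $b\to c\leftarrow a$ with $b\in T$ and $a\notin T$. The node $a$ has no parent in $T$ and is not a parent of $r$.*

*(c) There is a v-structure $a_1\to c\leftarrow a_2$ with $a_1,a_2\notin T$. The node $a_2$ has a parent in $T$. The node $a_1$ has a parent in $T$ or is a parent of $r$.*

*In (b) and (c), $T$ consists of ancestors of $v$, and $c$ is $v$ or an ancestor of $v$.*

*Proof.* In every equivalent DAG, all sinks are observable, so every node has a directed path to an observable. Choose an equivalent DAG in which $v$ has the fewest children. Fix a topological order, and let $w$ be the first child of $v$.

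Since $v$ is not a tail, every other parent of $w$ is adjacent to $v$. Such a parent precedes $w$, so it is not a child of $v$. Hence
$$R(w)\setminus\{v\}\subseteq R(v).\tag{6}$$
If equality held, reversing $v\to w$ would give an equivalent DAG (Chickering, 1995, Lemma 1) in which $v$ has fewer children. We can therefore choose $u\in R(v)\setminus R(w)$.

Let $W$ consist of $v$ and its ancestors, so that $R(w)\subseteq W$. Let $U$ be the connected component of $u$ after deleting $R(w)$, ignoring directions. Call a node *special* if it is observable, is a tail, or lies outside $W$.

*Case 1: $U$ contains a special node.* Take a shortest path within $U$ from $u$ to a special node $b$, and let $T$ be its node set. The path has no chord, and $b$ is its only special node. A collider on it would make the preceding node a tail. So there is no collider, and $T$ is rooted at some $r$.

If $b$ is observable, (a) holds. If $b$ or one of its children lies outside $W$, follow a directed path from $b$ through that node to an observable. The nodes after $b$ lie outside $W$, hence outside $R(w)$. Adding them to $T$ gives (a).

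Otherwise, $T\subseteq W\setminus\{v\}$ and $b$ is a tail of a v-structure $b\to c\leftarrow a$ with $c\in W$. Since $a$ is special, $a\notin T$. Either (b) holds, or $a$ has a parent in $T$ or is a parent of $r$. In the latter event $T\ne\{b\}$, because $a$ and $b$ are nonadjacent. The set $T'=T\setminus\{b\}$ is then rooted and contains $u$. There are two possibilities.

- If $b=r$, then $b$ is a parent of the root of $T'$, and $a$ has a parent in $T'$. So (c) holds for $T'$ with $(a_1,a_2)=(b,a)$.
- If $b\ne r$, then $T'$ has root $r$ and contains a parent of $b$. So (c) holds for $T'$ with $(a_1,a_2)=(a,b)$.

*Case 2: $U$ contains no special node.* All nodes of $U$ are then latent ancestors of $v$, and none is a tail. The DAG on $U$ has a unique source $r$, since a shortest path in $U$ between two sources would contain a v-structure. Thus $U$ is rooted at $r$.

Let $N\subseteq R(w)$ be the set of nodes outside $U$ with a neighbor in $U$. Each $j\in N$ has a parent in $U$ or is a parent of $r$. To see this, let $t$ be its first neighbor in $U$ in the topological order. If $j\to t$ and $t\ne r$, then $t$ has a parent $t'\in U$. Since $t'$ is not a tail, it is adjacent to $j$, contrary to the choice of $t$.

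Put $N^-=R(r)$ and $N^+=N\setminus N^-$. Suppose some $a_2\in N^+$ is nonadjacent to another node $a_1\in N$. By (6), neither is $v$ and both are parents of $v$. Then (c) holds with $T=U$ and $c=v$.

It remains to exclude the possibility that each node of $N^+$ is adjacent to all other nodes of $N$. Assume this, and let $D=U\cup N^+$. Every node of $D$ is $r$ or a descendant of $r$.

Each $j\in N^-$ is a parent of every node of $D$. For nodes of $N^+$, this follows from adjacency and acyclicity. For $t\in U$, use backward induction in the topological order. The latent node $t$ has a child, which lies in $D$ by acyclicity and so has $j$ as a parent. Since $t$ is not a tail, it is adjacent to $j$. Acyclicity gives $j\to t$.

The DAG on $D$ has no v-structure, because $U$ contains no tail and $N^+$ is a clique. A chordless cycle of length at least four would contain a v-structure, so the underlying undirected graph on $D$ is chordal. A chordal graph is complete or has two nonadjacent vertices whose neighborhoods are cliques (Dirac, 1961). Since $N^+$ is a clique, there is thus a $t\in U$ whose neighbors in $D$ form a clique.

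All other neighbors of $t$ lie in $N^-$. Two nonadjacent neighbors of $t$ must therefore both lie in $N^-$, and so are parents of $t$. Hence $t$ is a removable latent node, a contradiction. □

*Proof of Lemma 2.* Make all variables outside $A$ constant, and work in the DAG on $A$. We use two devices. Each has a bit $h$ and a report $s$, which may be blank, written $s=\varnothing$.

*Audit.* Let $\Pr(h=1)=1/4$, and let $e$ be an independent fair bit. Put $s=h$ if $e=1$, and $s=\varnothing$ otherwise. Among distributions on this support with $h$ independent of $e$, only this one has the given distribution of $s$. Indeed, $s$ reveals $e$, and $h$ is distributed as $s$ is given $e=1$.

*Recapture.* Let $\Pr(h=1)=4/7$. If $h=0$, put $e_1=e_2=0$. If $h=1$, let $e_1,e_2$ be independent fair bits. Put $s=(e_1,e_2)$, with $00$ counted as blank. Among distributions on this support with $e_1,e_2$ independent given $h$, only this one has the given distribution of $s$, because
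$$\Pr(h=1,s=\varnothing)=\frac{\Pr(s=10)\Pr(s=01)}{\Pr(s=11)}=\frac17.$$

In both devices, $\Pr(h=1\mid s=\varnothing)=1/4$, and the auxiliary bits are functions of $s$. There are at most three nonblank reports, each of which determines $h$.

*Step 1: $v$ is a tail.* Take a v-structure $v\to c\leftarrow a$ and use the audit. Let $v$ hold $h$, let $a$ hold $e$, and let each node on a directed path from $c$ to an observable hold $s$. All other nodes are constant. This defines $q^*\in\mathcal Q_G$, and the two points with $e=0$ differ only at $v$.

Under any $q\in\mathcal Q_G$ supported in $\operatorname{supp}q^*$, the parents of $v$ and $a$ are constant. By (F1), $h$ and $e$ are independent. If $q(x)=q^*(x)$, then $s$ has the prescribed distribution, so $q=q^*$. The lemma holds with $\gamma=0$.

*Step 2: construction when $v$ is not a tail.* Pass to the DAG given by Lemma 3. Define $(h,s)$ according to the configuration.

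- In (a), let $\Pr(h=1)=1/4$, with $s$ always blank.
- In (b), use the audit, and let $a$ hold $e$.
- In (c), use recapture, and let $a_j$ hold $e_j$.

Add bits $\ell$ and $g$, both zero when $s$ is not blank. Conditional on $s=\varnothing$, give $(h,\ell,g)$ the following distribution. The bit $\ell$ is fair. If $\ell=0$, then $h=g=0$. If $\ell=1$, then $h$ and $g$ are independent fair bits. This is consistent with $\Pr(h=1\mid s=\varnothing)=1/4$.

Let $\Pi_1$ be a directed path from $c$ to $v$, or just $v$ in configuration (a). Let $\Pi_2$ be a directed path from $w$ to an observable. Assign the remaining variables as follows.

| Nodes | Value held |
|---|---|
| $T$ | $h$ |
| $\Pi_1\setminus\{v\}$ | $s$ |
| $v$ | $(s,\ell)$ |
| $\Pi_2$ | $(s,g)$ |

A node with two roles holds both values, and a node with no role is constant. Call the resulting distribution $q^*$.

The nodes $a$, or $a_1$ and $a_2$, have only one role, since they lie outside $T$ and are parents of $c$. Also $v\notin T$, and $T$ can meet $\Pi_2$ only in (a), where $s$ is constant. So every node takes at most five values. The two points with $s=\varnothing$ and $h=g=0$ differ only at $v$.

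To see that $q^*\in\mathcal Q_G$, generate each node from its parents as follows.

1. The root $r$ draws $h$, and the other nodes of $T$ copy it from a parent in $T$.
2. In (b), $a$ draws $e$. In (c), each $a_j$ with a parent in $T$ draws $e_j$ given $h$. If $a_1$ is instead a parent of $r$, it draws $e_1$ from its marginal, and $r$ draws $h$ given $e_1$.
3. In (b) and (c), $c$ computes $s$ from the two tails, and $s$ is copied along $\Pi_1$.
4. The node $v$ reads $h$ from $u$ and draws $\ell$ given $(h,s)$.
5. The node $w$ reads $(s,\ell)$ from $v$ and draws $g$. The pair $(s,g)$ is copied along $\Pi_2$.

Put $\gamma=\ell+4hg$ on the support of $q^*$, and $\gamma=0$ elsewhere.

*Step 3: uniqueness.* Let $q\in\mathcal Q_G$ satisfy $q(x)=q^*(x)$ and $\operatorname{supp}q\subseteq\operatorname{supp}q^*$. Under $q$, each node still holds the quantities assigned to it. The observable at the end of $\Pi_2$ ensures that $(s,g)$ is distributed as under $q^*$. We claim the same for $(h,s)$.

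In (a), an observable holds $h$, which proves the claim.

In (b), all nodes of $\Pi_1\cup\Pi_2$ are descendants of both $r$ and $a$. Neither $r$ nor $a$ has a parent in $T$, and $a$ is not a parent of $r$. Thus both have only constant parents. By (F1), $h$ and $e$ are independent, and the audit proves the claim.

In (c), consider the later of $a_1,a_2$ in a topological order. It has a parent in $T$, since $a_1$ precedes $a_2$ whenever it is a parent of $r$. Its parents include neither the other tail nor a node of $\Pi_1\cup\Pi_2$. Its nonconstant parents therefore hold exactly $h$. By (F1), $e_1$ and $e_2$ are independent given $h$, and recapture proves the claim.

No parent of $w$ lies in $T\cup\Pi_2$. Hence every parent of $w$ holds a function of $(s,\ell)$, and $v$ holds this pair itself. The node $u$ holds $h$ and is not a descendant of $w$. By (F1), $g$ and $h$ are independent given $(s,\ell)$.

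Conditional on $s=\varnothing$, the assumptions behind (4) are now satisfied. With $\lambda=q(\ell=1\mid s=\varnothing)\ge1/4$, we obtain
$$\mathrm E_q\gamma=q^*(s=\varnothing)\Big(\lambda+\frac1{4\lambda}\Big)\ge q^*(s=\varnothing)=\mathrm E_{q^*}\gamma.$$
Equality requires $\lambda=1/2$. In that case $h$ and $g$ are independent fair bits given $s=\varnothing$ and $\ell=1$, so $q=q^*$. □
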